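\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rF}{\mathrm{F}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Exact Limits of Entrywise Convex Relaxations with Applications to Community Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many community detection methods estimate a projection matrix under bounds or penalties on all of its entries. This paper determines the exact limit of their convex relaxations at constant signal-to-noise ratio. The result covers any fixed number of communities, arbitrary proportions, hard entrywise bounds, and every nonnegative convex entrywise penalty of at most quadratic growth. The optimal value converges to that of a Gaussian transport problem, whose maximizers describe the computed embedding. From this formula we prove that the limiting embedding is never more informative than belief propagation. We also separate the standard methods. The relaxation SDP-1 attains the Kesten--Stigum threshold for every number of communities, and SDP-2 misses it. For two communities, a small box penalty strictly improves on the spectral projection at every signal strength above the threshold.
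\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{partition} of $n$ nodes into $K$ communities can be encoded by the orthogonal projection onto the span of its indicator vectors. Spectral clustering estimates this matrix by the leading eigenprojection of a similarity matrix $A$, ignoring that its entries are nonnegative and small. Zhai, Chen and Sun \cite{ZCS} put this information back through the relaxed bounded projection matrix approximation (RBPMA) problem
\begin{equation}\label{rbpma}
\min_{X\in\mathcal P_K}\|A-X\|_{\rF}^2+\lambda\sum_{ij}g_{\alpha,\beta}(X_{ij}),
\end{equation}
where $\mathcal P_K$ is the set of rank-$K$ projections and $g_{\alpha,\beta}$ is the squared distance to $[\alpha,\beta]$. The semidefinite programs SDP-1 \cite{AL} and SDP-2 \cite{CX} impose the same information as hard constraints. In the simulations of \cite{ZCS}, RBPMA and SDP-1 do better than spectral clustering, while SDP-2 does markedly worse.

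These observations raise the question of how much entrywise information is worth. The simulations are in the regime where a constant fraction of the nodes is misclassified. There, error bounds that hold up to constants cannot tell the methods apart, and exact limits are needed. This paper proves the following.
\begin{itemize}
\item[1)] The value and the near-optimal solutions of entrywise convex relaxations are described by one variational formula (Theorem~\ref{thm:limit}). It holds for Gaussian noise and, for programs with an upper bound on the entries, for block models whose degree diverges arbitrarily slowly.
\item[2)] No choice of bounds or penalty gives a limiting embedding more informative than belief propagation (Theorem~\ref{thm:bp}).
\item[3)] SDP-1 and SDP-2 have different recovery thresholds (Theorem~\ref{thm:threshold}). The formula also covers the nonconvex problem \eqref{rbpma} for small $\lambda$, and shows for $K=2$ that it beats the spectral projection (Theorem~\ref{thm:rbpma}).
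\end{itemize}

The main idea is a conditioning argument. Gaussian comparison gives an upper bound that is typically not attained under a rank constraint. We replace a maximizer of this bound by its conditional expectation given everything that an iterative construction can generate. Convexity preserves the entrywise constraints, and a matrix of high rank with negligible off-diagonal entries recovers all the lost objective value. No fixed point equation has to be solved.

\subsection{Related Work}

Error bounds for block model relaxations at large signal strength appear in \cite{AL,CX,GV,FC}. The local geometry of penalized projection problems is studied in \cite{LZ}. For the program with only diagonal constraints, Montanari and Sen \cite{MS} located the detection threshold. Javanmard, Montanari and Ricci-Tersenghi \cite{JMR} predicted its exact accuracy for two communities by the cavity method. With off-diagonal constraints, Bandeira, Kunisky and Wein \cite{BKW} found the value of the nonnegative PCA relaxation on pure noise. Guo, Fang and Lu \cite{GFL} found the macroscopic value and overlap of a nonnegative relaxation with logarithmically many communities. To our knowledge, no exact limit was known or predicted for fixed $K$ with general off-diagonal bounds or penalties. Barriers of the type in Theorem~\ref{thm:bp} are known for first-order methods \cite{MWu}, for constant-degree polynomials \cite{MWe}, and for convex penalties in linear regression \cite{CM}.

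Several of our tools are borrowed. Matching a Gaussian comparison bound with an iterative construction follows \cite{MR}. The construction uses Bolthausen's conditioning technique \cite{Bo}, in the orthogonalized form of \cite{MWu}. Rank reduction and Lindeberg replacement are used as in \cite{MS}. Splitting a solution into parts of low and high rank goes back to the Dovbysh--Sudakov representation \cite{Pan} and appears in the ansatz of \cite{JMR}. Feasible points of high rank are used in \cite{MS,BKW,GFL}.

\section{Entrywise Convex Relaxations}

This section introduces the finite programs and then their limit. We write $|\cdot|$ for the Euclidean norm, $\|u\|_2=(\E|u|^2)^{1/2}$ for random vectors, $\|\cdot\|_*$ for the trace norm, and $J=\one\one^\top$. ``With high probability'' (w.h.p.) means with probability tending to one.

\subsection{Model and Programs}

Fix $K\ge2$, a positive probability vector $\pi$, and vectors $e_1,\dots,e_K\in\R^K$. Node $i$ has a deterministic label $\sigma_i\in[K]$, and group $k$ has $n\pi_k+O(\sqrt n)$ nodes. We observe
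\[
A=S+W,\qquad S_{ij}=\ip{e_{\sigma_i}}{e_{\sigma_j}}/n .
\]
In the \emph{Gaussian model}, $W$ is a GOE matrix with off-diagonal variance $1/n$, so that $\|W\|_{\op}\to2$. Here we set $d=n$. In the \emph{stochastic block model} (SBM), $d=np(1-p)\to\infty$, and the pairs $i\le j$ are joined independently with probabilities $p+\sqrt d\,S_{ij}$. Then $A$ is the adjacency matrix minus $pJ$, divided by $\sqrt d$. In both models $\E W_{ij}^2=(1+o(1))/n$ for $i\neq j$, and $\E W_{ij}^4=O(1/(nd))$.

Let $-\infty\le a\le0$ and $K\le b\le\infty$. \emph{In the SBM we always assume $b<\infty$.} Let $g$ be convex with $0\le g(y)\le C(1+y^2)$. We study
\begin{equation}\label{prog}
\begin{aligned}
\text{maximize}\quad&F(X)=\ip AX-\frac1{n^2}\sum_{ij}g(nX_{ij})\\
\text{subject to}\quad&X\succeq0,\quad\tr X=K,\quad\one^\top X\one=n,\quad a\le nX_{ij}\le b .
\end{aligned}
\end{equation}
The program is \emph{capped} if $X\preceq I$ is also imposed, which forces $X\one=\one$. Table~\ref{tab} lists the four methods compared in \cite{ZCS}, after rescaling and replacing $\mathcal P_K$ by its convex hull. The last two are normally run without the sum constraint. A large common mean in the data enforces it asymptotically; see Theorem~\ref{thm:rbpma}.

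\begin{table}[h]
\centering
\caption{Four instances of \eqref{prog}\label{tab}}
\begin{tabular}{c|c|c|c|c}\hline\hline
&SDP-1&SDP-2&Spectral&Convex RBPMA, $[\alpha,\beta]=[0,cK/n]$, $c\ge1$\\\hline
$g$&$0$&$0$&$0$&$(\lambda/2)\,g_{0,cK}$\\
$[a,b]$&$[0,K]$&$[0,K]$&$\R$&$\R$\\
capped&yes&no&yes&yes\\\hline\hline
\end{tabular}
\end{table}

Let $X\succeq0$ have eigenvalues $\mu_1\ge\mu_2\ge\cdots$ and orthonormal eigenvectors $\phi_k$. Its \emph{embedding} is $u_i=(\sqrt{n\mu_k}\,\phi_k(i))_k\in\ell^2$, so that $nX_{ij}=\ip{u_i}{u_j}$. Throughout, $\iota,\iota'$ are independent uniform indices in $[n]$. Moments of $u_\iota$ are averages over $\iota$ alone.

\subsection{Limiting Problem}

A \emph{profile} is a random triple $(\sigma,u,s)$ with $\sigma\sim\pi$, $u\in\ell^2$ and $s\ge0$. Primes denote an independent copy. Put $e=e_\sigma$ and $Q_u=\E uu^\top$. The profile is \emph{feasible} if
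\[
\|u\|_2^2+\|s\|_2^2\le K,\qquad|\E u|=1,\qquad|u|^2+s^2\le b,\qquad\ip u{u'}\ge a\quad\text{a.s.},
\]
and if $Q_u\preceq I$ in the capped case. The variable $s^2$ represents the part of the diagonal carried by vanishing eigenvalues. Define
\[
\cT(u)=\max\big\{\E\ip u\xi:\ \xi\sim N(0,Q_u),\ \xi\text{ independent of }\sigma\big\}.
\]
The maximum is over couplings and is attained by weak compactness. The limiting problem is
\begin{equation}\label{limit}
V=\sup_{\text{feasible}}\Phi(u,s),\qquad
\Phi(u,s)=\|\E ue^\top\|_{\rF}^2+2\cT(u)+2\|s\|_2\,\E s-\E g(\ip u{u'}).
\end{equation}

We extend a coupling to an operator as follows. Take an optimal $\xi$ on a standard probability space. Adjoin $z_0\sim N(0,I_K)$ and standard Gaussians $\eta_1,\eta_2,\dots$, all independent. The map $u_k\mapsto\xi_k$ extends to an isometry on the closed span of the coordinates of $u$. Send an orthonormal basis of its orthogonal complement in $L^2$ to the $\eta_j$. This gives a linear isometry $\Xi:L^2\to L^2$ whose range is a centered Gaussian space independent of $(\sigma,z_0)$. Applied coordinatewise, it satisfies
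\begin{equation}\label{iso}
\cT(u)=\E\ip u{\Xi u},\qquad\cT(w)\ge\E\ip w{\Xi w}\quad\text{for all }w .
\end{equation}
We write $\Phi_\Xi(w,\cdot)$ for $\Phi(w,\cdot)$ with $\cT(w)$ replaced by $\E\ip w{\Xi w}$. Thus $\Phi_\Xi\le\Phi$.

\begin{lemma}\label{lem:T}
We have $|\cT(u)-\cT(w)|\le(\|u\|_2+\|w\|_2)\|u-w\|_2$. If $\zeta\sim N(0,Q')$ is independent of $\sigma$, then
\[
2\E\ip u\zeta\le2\cT(u)+\|Q'-Q_u\|_* .
\]
\end{lemma}

\begin{proof}
The first claim follows from \eqref{iso} and symmetry. By truncation, it reduces the second to finite dimension. Write $\zeta=Q'^{1/2}z$ with $z$ standard and independent of $\sigma$. Put $C=\E uz^\top$ and $H_0=(C^\top Q_uC)^{1/2}$. Maximizing over orthogonal $O$ gives $\tr H_0=\max_O\E\ip u{Q_u^{1/2}Oz}\le\cT(u)$.

Bessel's inequality gives $CC^\top\preceq Q_u$. Hence $(C^\top C)^2\preceq H_0^2$ and $C^\top C\preceq H_0$. For $H=H_0+\epsilon I$ it follows that $\|CH^{-1}C^\top\|_{\op}\le1$. Therefore
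\[
2\E\ip u\zeta=2\tr(Q'^{1/2}C)\le\tr H+\tr(H^{-1}C^\top Q'C)\le\tr H+\tr H_0+\|Q'-Q_u\|_* .
\]
Let $\epsilon\to0$.
\end{proof}

\section{Convergence Theory}

This section proves that \eqref{prog} converges to \eqref{limit}. There are four ingredients. The first is a conditioning inequality, which also drives the later sections.

Fix a feasible profile and its operator $\Xi$. For $f\in L^2$ let
\[
\cA f=\ip e{\E[ef]}+\Xi f .
\]
Let $y_0$ be a function of $(\sigma,z_0)$. Call a sigma-field $\cF$ \emph{closed over $y_0$} if, up to null sets, it is generated by $y_0$ and $\{\cA f:f\in L^2(\cF)\}$. One such field always exists. Let $\cF_0$ be generated by $y_0$, and $\cF_{k+1}$ by $y_0$ and $\cA L^2(\cF_k)$. These fields increase, and their limit $\cF_\infty$ is closed because $\cA$ is bounded.

\begin{lemma}\label{lem:cond}
Let $\cF$ be closed, and let $\cG$ be generated by $\cF$ and $\sigma$. Put
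\[
\bar u=\E[u|\cF],\quad v=u-\bar u,\quad v_1=\E[v|\cG],\quad v_2=v-v_1,\quad t=\E\big[|v|^2+s^2\,\big|\,\cF\big]^{1/2},
\]
and let $\tau=\|t\|_2$ and $\rho=\tau/t$. Then $(\sigma,\bar u,t)$ is feasible, and
\begin{equation}\label{key}
\Phi_\Xi(\bar u,t)-\Phi(u,s)\ \ge\ \E\rho|v_1|^2-\|\E v_1e^\top\|_{\rF}^2+\E\rho\,|v_2-\rho^{-1}\Xi v|^2 .
\end{equation}
Expectations involving $\rho$ are taken over $\{t>0\}$. Off this event $v_1$, $v_2$ and $s$ vanish.
\end{lemma}

\begin{proof}
We have $|\bar u|^2+t^2=\E[|u|^2+s^2|\cF]$ and $Q_{\bar u}\preceq Q_u$. Also $\ip{\bar u}{\bar u'}=\E[\ip u{u'}|\cF\otimes\cF]$. So the new profile is feasible, and its penalty is no larger by Jensen's inequality. We may assume $\tau>0$.

The field $\cG$ is generated by $\sigma$, $y_0$ and $\Xi L^2(\cF)$. The coordinates of $v$ are orthogonal to $L^2(\cF)$, so $\Xi v$ is independent of $\cG$. In particular it is orthogonal to $\bar u$ and $v_1$. Expand $\|\E ue^\top\|_{\rF}^2+2\E\ip u{\Xi u}$ at $u=\bar u+v$. The cross terms add up to $2\E\ip v{\cA\bar u}$, which is zero because $\cA\bar u$ is $\cF$-measurable. Hence the left side of \eqref{key} is at least
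\[
2\tau\E t-\|\E v_1e^\top\|_{\rF}^2-2\E\ip{v_2}{\Xi v}-2\|s\|_2\E s .
\]
Completing squares, and using that $\Xi v$ is independent of $t$, gives
\begin{align*}
2\E\ip{v_2}{\Xi v}&=\E\rho|v_2|^2+\|v\|_2^2\,\E t/\tau-\E\rho|v_2-\rho^{-1}\Xi v|^2,\\
2\|s\|_2\E s&\le\E\rho s^2+\|s\|_2^2\,\E t/\tau .
\end{align*}
Finally, $\|v\|_2^2+\|s\|_2^2=\tau^2$ and $\E\rho(|v_1|^2+|v_2|^2+s^2)=\tau\E t$. Substitution proves \eqref{key}.
\end{proof}

Next, we compare the two noise models. Bernstein's inequality (or the Gaussian tail bound) and a union bound give $x^\top Wy\le Cn$ for all $x,y\in\{\pm1\}^n$, w.h.p. On this event Grothendieck's inequality gives, for vectors in any Hilbert space,
\begin{equation}\label{groth}
\Big|\sum_{ij}W_{ij}\ip{x_i}{y_j}\Big|\le C'n\,\max_i|x_i|\,\max_j|y_j| .
\end{equation}
The concentration inequalities used below are in \cite{BLM}.

\begin{lemma}\label{lem:univ}
Fix $r$. Let $\mathcal U_n$ be nonempty deterministic sets of $n\times r$ matrices with uniformly bounded rows. Let $\varphi_n$ be uniformly bounded deterministic functions on them, and put
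\[
M(W)=\sup_{U\in\mathcal U_n}\{\ip W{UU^\top}/n+\varphi_n(U)\}.
\]
If $W$ is the SBM noise and $W'$ is GOE, then $M(W)-M(W')\to0$ in probability.
\end{lemma}

\begin{proof}
Round the rows to a $\delta$-net, taking the supremum of $\varphi_n$ over each fiber. By \eqref{groth} this changes $M$ by $O(\delta)$, and it leaves at most $\exp(C_\delta n)$ matrices. Replace the maximum by $(Ln)^{-1}\log\sum\exp(Ln\,\cdot)$, at a cost of at most $C_\delta/L$. For fixed $L$, the first three derivatives of this function in any entry of $W$ are $O(1/n)$. Its variance is therefore $O(1/n)$ by the Efron--Stein inequality. Replacing the entries one at a time and using Taylor's formula changes its mean by $O(n)\big(o(1/n)+O(1/(n\sqrt d))\big)=o(1)$. Let $L\to\infty$ and then $\delta\to0$.
\end{proof}

The third ingredient bounds the noise term from above.

\begin{lemma}\label{lem:upper}
Fix $r$ and $R$. The following hold w.h.p., with uniform errors.
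\begin{itemize}
\item[1)] If $U\in\R^{n\times r}$ has rows with $|u_i|^2\le R$, then $\ip W{UU^\top}/n\le2\cT(u_\iota)+o(1)$, where the label is $\sigma_\iota$. In the Gaussian model $\|u_\iota\|_2^2\le R$ suffices.
\item[2)] If $X\succeq0$ and $s_i^2:=nX_{ii}\le R$, then $|\ip WX|\le2\|s_\iota\|_2\E s_\iota+2\sqrt{R\|X\|_{\rF}}+o(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
1) By Lemma~\ref{lem:univ} with $\varphi_n=-2\cT$, it suffices to treat the Gaussian model. First fix $Q$ and restrict to $U^\top U=nQ$. With independent standard Gaussian $z_i\in\R^r$, let
\[
H(U)=\ip W{UU^\top}/n,\qquad H'(U)=\frac2n\sum_i\ip{u_i}{Q^{1/2}z_i}.
\]
For two matrices with $U^\top\tilde U=nB$, the increments of $H$ and $H'$ have variances $\frac4n(\|Q\|_{\rF}^2-\|B\|_{\rF}^2)$ and $\frac8n(\|Q\|_{\rF}^2-\ip QB)$. The second exceeds the first by $\frac4n\|Q-B\|_{\rF}^2$. The Sudakov--Fernique inequality states that, of two Gaussian processes with equal means, the one with larger increments has the larger expected supremum \cite{Vi}. Thus $\E\sup(H-2\cT)\le\E\sup(H'-2\cT)$.

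Within each group, couple the empirical law of the $z_i$ optimally with $z\sim N(0,I_r)$. Then $z$ is independent of $\sigma_\iota$, and $H'(U)\le2\cT(u_\iota)+2R\|z_\iota-z\|_2$ for every $U$. The last term has expectation $o(1)$ by the law of large numbers in Wasserstein distance. Gaussian concentration gives the claim for this $Q$.

In general write $U=\sqrt n\,OQ^{1/2}$ with $O^\top O=I_r$, and round $Q^{1/2}$ to a finite net. The error is controlled by $\|W\|_{\op}\le3$ and Lemma~\ref{lem:T}.

2) Write $nX_{ij}=s_is_j\ip{w_i}{w_j}$ with unit vectors $w_i\in\R^n$. Let $\Pi$ be $r\times n$ with independent $N(0,1/r)$ entries. Put $x_i=s_i\Pi w_i$ and $y_i=x_i/|\Pi w_i|$. Then $\E_\Pi\ip{x_i}{x_j}=nX_{ij}$ and $\E_\Pi|x_i-y_i|^2\le2R/r$. Apply \eqref{groth} in the Hilbert space of square-integrable functions of $\Pi$, and then part 1). This gives
\[
\ip WX\le2\E_\Pi\cT(y_\iota)+O(r^{-1/2})+o(1).
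\]
Let $Q=Q_{y_\iota}$ and $\xi\sim N(0,Q)$. We have $\E|\xi|\le\|s_\iota\|_2$, and $\operatorname{Var}|\xi|\le\|Q\|_{\rF}$ by the Gaussian Poincar\'e inequality. Since $|y_i|=s_i$,
\[
\cT(y_\iota)\le\max\E[s_\iota|\xi|]\le\|s_\iota\|_2\E s_\iota+\sqrt{R\|Q\|_{\rF}} .
\]
Moreover $\E_\Pi\|Q\|_{\rF}^2=n^{-2}\sum_{ij}\E_\Pi\ip{y_i}{y_j}^2\le\|X\|_{\rF}^2+O(r^{-1/2})$. Use Jensen's inequality and let $r\to\infty$. The same argument applies to $-W$.
\end{proof}

The last ingredient attains the main term in part 2) without disturbing the off-diagonal entries.

\begin{lemma}\label{lem:diffuse}
Fix $R,\epsilon>0$. There is a constant $C$ such that, w.h.p., for every $t\in[0,R]^n$ some $Y\succeq0$ satisfies
\begin{equation}\label{adm}
Y_{ii}\le t_i^2,\qquad|Y_{ij}|\le d^{-1/8}\ \ (i\ne j),\qquad\|Y\|_{\rF}^2\le Cn,
\end{equation}
and $\ip WY/n\ge2\|t_\iota\|_2\E t_\iota-\epsilon$.
\end{lemma}

\begin{proof}
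Round the $t_i$ down to multiples of a small $\delta$, and first consider a deterministic sequence of such vectors. Put $\tau=\|t_\iota\|_2$. If $\tau\le\delta$, take $Y=0$. Otherwise restrict all matrices and sums to $\{i:t_i>0\}$, keeping the normalization $1/n$. For small $\eta>0$, define $\rho_i>0$, $m_i$, $m$ and a diagonal matrix $D$ by
\[
m_i=-\frac1{\rho_i+\mathrm i\eta},\qquad|m_i|^2=(1-\eta)\frac{t_i^2}{\tau^2},\qquad m=\frac1n\sum_im_i,\qquad D_{ii}=\rho_i-\operatorname{Re}m .
\]
Then $\operatorname{Im}m=\eta(1-\eta)$. With $z=\mathrm i\eta^2$ it follows that $m_i=-(D_{ii}+z+m)^{-1}$.

Let $G=(W-D-z)^{-1}$, and let $G^{(i)}$ be the resolvent with index $i$ removed. Both have norm at most $\eta^{-2}$. The Schur complement formulas are
\[
G_{ii}^{-1}=W_{ii}-D_{ii}-z-\sum_{k,l\ne i}W_{ik}G^{(i)}_{kl}W_{li},\qquad G_{ij}=-G_{ii}\sum_{k\ne i}W_{ik}G^{(i)}_{kj}.
\]
By the moment bounds on $W$, the double sum equals $n^{-1}\tr G+o(1)$ in $L^2$. Pass to a subsequence along which $n^{-1}\sum_i\delta_{D_{ii}}\to\nu$. All limit points of $m$ and of $n^{-1}\tr G$ solve $x=-\int(y+z+x)^{-1}\nu(dy)$. This equation has only one solution in the upper half-plane \cite{Pas}. Hence $n^{-1}\sum_i\E|G_{ii}-m_i|\to0$. The second Schur formula gives $\E\sum_{j\ne i}|G_{ij}|^4=O(1/d)$.

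Put $Y=\tau^2\eta^{-1}\operatorname{Im}G$. It is positive semidefinite with bounded operator norm, and $Y_{ii}-(1-\eta)t_i^2\to0$ on average. Since $WG=I+(D+z)G$, we have $n^{-1}\tr(WG)=-m^2+o(1)$ in probability. Therefore
\[
\ip WY/n=-2\tau^2(1-\eta)\operatorname{Re}m+o(1).
\]
As $\eta\to0$, the main term tends to $2\tau\E t_\iota$, uniformly in $t$. By Markov's inequality only $o(n)$ rows violate \eqref{adm}. Set these rows and columns to zero. This changes $Y$ by $o(\sqrt n)$ in Frobenius norm. Since $\|W\|_{\rF}=O(\sqrt n)$, it changes $\ip WY/n$ by $o(1)$.

For uniformity, let $M_t(W)$ be the maximum of $\ip WY/n$ over $Y\succeq0$ satisfying \eqref{adm}. For suitable $\delta,\eta$ and all large $n$, we have shown that its median is at least $2\tau\E t_\iota-\epsilon/3$ for every rounded $t$. The function $M_t$ is convex and $O(n^{-1/2})$-Lipschitz. In the SBM each entry of $W$ ranges over an interval of length $d^{-1/2}$. So Talagrand's convex concentration inequality, or Gaussian concentration, bounds the probability of a deviation of $\epsilon/3$ by $4\exp(-c'nd)$. A union bound over the $\exp(O(n))$ rounded vectors finishes the proof.
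\end{proof}

We can now prove the main result. Convergence in law of embeddings refers to the product topology of $\R^{\mathbb N}$.

\begin{theorem}\label{thm:limit}
The supremum in \eqref{limit} is attained. On events of probability tending to one, the following hold.
\begin{itemize}
\item[1)] The optimal value of \eqref{prog} converges to $V$.
\item[2)] Let $X_n$ be feasible with $F(X_n)\to V$. Every subsequence has a further subsequence along which, for some optimal profile,
\begin{equation}\label{conv}
(\sigma_\iota,u_\iota)\Rightarrow(\sigma,u),\qquad\big(\sigma_\iota,\sigma_{\iota'},n(X_n)_{\iota\iota'}\big)\Rightarrow(\sigma,\sigma',\ip u{u'}),\qquad\ip S{X_n}\to\|\E ue^\top\|_{\rF}^2 .
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Upper bound.} By a diagonal argument, we may fix a sequence of matrices $W$ satisfying Lemma~\ref{lem:upper} for every $r$, and $\|W\|_{\op}\to2$ in the Gaussian model. Let $X=X_n$ be feasible, except that we only require $\one^\top X\one/n\to1$. By tightness, along a subsequence $(\sigma_\iota,|u_\iota|^2,u_\iota)\Rightarrow(\sigma,y,u)$ and $\mu_k\to\bar\mu_k$ for all $k$. Here $|u|^2\le y\le b$ and $\E y\le K$.

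Split $X=X^{\le r}+X^{>r}$ after the $r$-th eigenvalue, and split $u$ accordingly. Since $\mu_k\le K/k$,
\[
\E(nX^{>r}_{\iota\iota'})^2=\|X^{>r}\|_{\rF}^2\le K^2/r .
\]
This proves the second limit in \eqref{conv}. The variables $nX_{\iota\iota'}$ are bounded in $L^2$, so the third limit holds and $|\E u|=1$. Weak convergence and Fatou's lemma give $\ip u{u'}\ge a$, and $Q_u\preceq I$ in the capped case. They also show that the penalty has lower limit at least $\E g(\ip u{u'})$.

Let $\Delta_r=\operatorname{diag}(\bar\mu_1,\dots,\bar\mu_r)-Q_{u^{\le r}}\succeq0$. Take a weak limit of optimal couplings for $u_\iota^{\le r}$. The inner products are bounded in $L^{4/3}$, so their means converge. Lemmas~\ref{lem:upper} and~\ref{lem:T} then give
\begin{equation}\label{head}
\limsup\ip W{X^{\le r}}\le2\cT(u^{\le r})+\tr\Delta_r .
\end{equation}
If $b<\infty$, then $\Delta_r=0$. Put $s^2=y-|u|^2$ and $s_r^2=y-|u^{\le r}|^2$. Part 2) of Lemma~\ref{lem:upper} gives $\limsup\ip W{X^{>r}}\le2\|s_r\|_2\E s_r+O(r^{-1/4})$. If $b=\infty$, let $s^2$ be the constant $K-\|u\|_2^2$. The operator norm bound gives
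\begin{equation}\label{tail}
\limsup\ip W{X^{>r}}\le2\big(K-\|u^{\le r}\|_2^2-\tr\Delta_r\big).
\end{equation}
In both cases the profile is feasible, and $r\to\infty$ yields $\limsup F(X_n)\le\Phi(u,s)\le V$. All assertions will follow once we show that the optimal value is at least $V-o(1)$ w.h.p.

\emph{Reduction to an iterative profile.} Fix a feasible profile and its operator $\Xi$. Consider the orthonormal basis
\[
\pi_k^{-1/2}1_{\{\sigma=k\}}\prod_jh_{m_j}(z_j)
\]
for functions of a label and of independent standard Gaussians $z_1,z_2,\dots$. Here the $h_m$ are the normalized Hermite polynomials, and finitely many $m_j$ are nonzero. Enumerate this basis as $f_1,f_2,\dots$ so that $f_j$ involves only $\sigma,z_1,\dots,z_{j-1}$. To do so, take at each step the first unused admissible element of a fixed list.

On the space of the profile, define $z_j=\Xi[f_j(\sigma,z_1,\dots,z_{j-1})]$ recursively. By induction the $f_j$ are orthonormal, and the $z_j$ are independent standard Gaussians, independent of $\sigma$. The field $\cF$ generated by $\sigma$ and the $z_j$ is closed over $y_0=\sigma$, since the $f_j$ span $L^2(\cF)$. In Lemma~\ref{lem:cond} we have $v_1=0$, and so
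\begin{equation}\label{causal}
\Phi_\Xi(\bar u,t)\ge\Phi(u,s).
\end{equation}
If $b=\infty$, replace $t$ by the constant $\|t\|_2$, which preserves feasibility and \eqref{causal}. Thus $t$ is bounded.

\emph{Sampling the profile.} Let $\bz_1,\bz_2,\dots$ be independent standard Gaussian vectors in $\R^n$. Evaluate $f_j$, $\bar u$ and $t$ at $(\sigma_i,\bz_1(i),\bz_2(i),\dots)$ to obtain $\mathbf f_j(i)$, $u_i$ and $t_i$. Translate the $u_i$ so that their average is exactly $\E\bar u$. The translation is $O(n^{-1/2})$ and $\max_i|u_i|=o(\sqrt n)$ in probability, so inner products change by $o(1)$ uniformly. Let $X^0_{ij}=\ip{u_i}{u_j}/n$, and fix $r$ and $\epsilon>0$. By the laws of large numbers for sums and for U-statistics, w.h.p.:
\begin{itemize}
\item[(a)] $\one^\top X^0\one=n$, $nX^0_{ij}\ge a-o(1)$, $nX^0_{ii}+t_i^2\le b+o(1)$, and $0\le t_i\le\|t\|_\infty$.
\item[(b)] In the capped case, $X^0\one=\one$ and $\|X^0\|_{\op}\le1+o(1)$.
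\item[(c)] The signal $\ip S{X^0}$, the penalty of $X^0$, and $\E t_\iota$, $\|t_\iota\|_2$, $\|u_\iota\|_2$, $\|u_\iota^{>r}\|_2$ are within $o(1)$ of their values for the profile $(\bar u,t)$.
\end{itemize}
For (b), note that $Q_{\bar u}\preceq I$ and $|\E\bar u|=1$ force $\ip{\bar u}{\E\bar u}=1$ almost surely.

We now build a GOE matrix on the same space. Fix $T$. Let $q_1,\dots,q_T$ be the Gram--Schmidt orthonormalization of $\mathbf f_1,\dots,\mathbf f_T$, completed by a fixed rule in degenerate cases. Let $P_j$ project onto $\{q_1,\dots,q_j\}^\perp$. With an independent GOE matrix $\tilde W$, set
\[
W_j=\frac{P_j\bz_jq_j^\top+q_j\bz_j^\top P_j+\sqrt2\,\ip{q_j}{\bz_j}q_jq_j^\top}{\sqrt n},\qquad W=\sum_{j\le T}W_j+P_T\tilde WP_T .
\]
The vectors $\bz_1,\dots,\bz_{j-1}$ determine $q_1,\dots,q_j$. Given them, $W_j+P_j\tilde WP_j$ has the law of $P_{j-1}\tilde WP_{j-1}$. Backward induction shows that $W$ is GOE.

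In probability, $|q_j-\mathbf f_j/\sqrt n|\to0$ and $q_j^\top Wq_j\to0$. For $k>j$, we have $q_k^\top Wq_j=\ip{q_k}{\bz_j}/\sqrt n\to\E f_kz_j$. Since $\E f_kz_j=0$ for $k\le j$, it follows that $\mathbf f^\top W\mathbf f/n\to2\E[f\,\Xi f]$ for every $f$ in the span of $f_1,\dots,f_T$. For large $T$, this span approximates the first $r$ coordinates of $\bar u$ in $L^2$. As $\|W\|_{\op}\le3$, w.h.p.\ there is a list $(u_i,t_i)$ satisfying (a)--(c) and
\begin{equation}\label{energy}
\frac1n\sum_{ij}W_{ij}\ip{u_i^{\le r}}{u_j^{\le r}}\ge2\E\ip{\bar u^{\le r}}{\Xi\bar u^{\le r}}-\epsilon .
\end{equation}
Conditions (a)--(c), with deterministic error terms, do not involve $W$. Apply Lemma~\ref{lem:univ} to the first $r$ coordinates of all lists satisfying them. This shows that such a list also exists in the SBM, with $2\epsilon$ in \eqref{energy}. The remaining coordinates contribute $O(\|\bar u^{>r}\|_2)+o(1)$, by part 2) of Lemma~\ref{lem:upper} or by the operator norm bound. So for large $r$,
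\[
\ip W{X^0}\ge2\E\ip{\bar u}{\Xi\bar u}-3\epsilon .
\]

\emph{Restoring feasibility.} Take $Y$ from Lemma~\ref{lem:diffuse} for these $t_i$. With $P=I-J/n$, put
\[
X^1=(1-\epsilon)(X^0+PYP/n)+\epsilon J/n .
\]
We have $Y-PYP=\one w^\top+w\one^\top$ with $\max_i|w_i|=o(1)$. So centering changes the entries of $Y$ by $o(1)$, and changes $\ip WY/n$ by $o(1)$ by \eqref{groth}. Since $a\le0$ and $b\ge K\ge2$, for large $n$
\[
nX^1_{ij}\ge a+\epsilon/2,\qquad nX^1_{ii}\le b-\epsilon/2,\qquad\tr X^1\le K-\epsilon/2 .
\]
Choose bounded numbers $\kappa_i\in[\epsilon/2,\,b-nX^1_{ii}]$ with average $K-\tr X^1$, which is possible because $b\ge K$. For diagonal $D$, we have $(PDP)_{ii}=(1-2/n)D_{ii}+n^{-2}\tr D$. Hence $(PDP)_{ii}=\kappa_i$ has a solution $D_{ii}=\kappa_i+O(1/n)>0$, and the off-diagonal entries of $PDP$ are $O(1/n)$.

The matrix $X=X^1+PDP/n$ is then feasible. The upper bound on its entries follows from the bound on its diagonal. In the capped case $X\one=\one$, and $X$ has norm at most $1-\epsilon+o(1)$ on $\one^\perp$.

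Finally, $\ip W{PDP}/n=o(1)$ and $\|X-X^0\|_{\rF}=O(\epsilon)+o(1)$. The signal and the penalty are Lipschitz in Frobenius norm on bounded sets, since $|g(x)-g(y)|\le C(1+|x|+|y|)|x-y|$. Therefore $F(X)\ge\Phi_\Xi(\bar u,t)-O(\epsilon)$. By \eqref{causal}, this proves the lower bound.
\end{proof}

\section{Community Detection}

We now ask how much an optimal profile can reveal about the label. For a $K\times K$ matrix $\Gamma\succeq0$, let $y_\Gamma=\Gamma^{1/2}e+z$ with $z\sim N(0,I_K)$ independent of $\sigma$. Put
\[
\Psi(\Gamma)=\E\big[\E[e|y_\Gamma]\,\E[e|y_\Gamma]^\top\big].
\]
The map $\Psi$ is bounded and continuous, and by data processing it is increasing in the semidefinite order. Hence the iteration
\[
\Gamma^0=\epsilon I,\qquad\Gamma^{k+1}=\epsilon I+\Psi(\Gamma^k)
\]
increases to a fixed point $\Gamma_\epsilon$, which decreases to a limit $\Gamma_*$ as $\epsilon\downarrow0$. This iteration is the state evolution of Bayes approximate message passing, the large-degree form of belief propagation \cite{LKZ}. Thus $y_{\Gamma_*}$ describes what belief propagation learns about a node from vanishing side information. In a hard phase this is strictly less than the data contain.

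\begin{theorem}\label{thm:bp}
For every program \eqref{prog}, every optimal profile, and every bounded loss $\ell$,
\[
\inf_\psi\E\ell(\sigma,\psi(u))\ge\inf_\psi\E\ell(\sigma,\psi(y_{\Gamma_*})).
\]
Consequently, let $X_n$ be as in Theorem~\ref{thm:limit}, and fix $r,L$. Uniformly over $L$-Lipschitz maps $\psi$ from $\R^r$ to probability vectors on $[K]$,
\[
\frac1n\sum_i\psi_{\sigma_i}(u_i^{\le r})\le\E\max_k\PP(\sigma=k\,|\,y_{\Gamma_*})+o(1).
\]
\end{theorem}

\begin{proof}
Take $y_0=\sqrt\epsilon\,e+z_0$, and use the fields $\cF_k$ and $\cF=\cF_\infty$ defined before Lemma~\ref{lem:cond}. Let $(f_j)$ be an orthonormal basis of $L^2(\cF_k)$. The variables $\cA f_j$ are linear measurements of $e$ with independent standard Gaussian noises. By Parseval's identity, their total signal-to-noise matrix is
\[
\sum_j\E[ef_j]\,\E[ef_j]^\top=\E\big[\E[e|\cF_k]\,\E[e|\cF_k]^\top\big].
\]
For such measurements, the joint law of $\sigma$ and its posterior depends only on this matrix. By induction, $\cF_k$ is statistically equivalent to $y_{\Gamma^k}$. The same computation and martingale convergence show that $\cF$ is equivalent to $y_{\Gamma_\epsilon}$.

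Next we show that this fixed point is strictly stable for almost every $\epsilon$. At $\Gamma\succ0$, the derivative of $\Psi$ is $\mathcal D(N)=\E[\Sigma N\Sigma]$, where $\Sigma$ is the posterior covariance of $e$ \cite{RPD}. The monotone function $\epsilon\mapsto\Gamma_\epsilon$ is differentiable almost everywhere. At such a point $\dot\Gamma=I+\mathcal D(\dot\Gamma)\succeq I$. Hence $\mathcal D(\dot\Gamma)\preceq\kappa\dot\Gamma$ with $\kappa=1-1/\|\dot\Gamma\|_{\op}<1$. Since $\mathcal D$ preserves the semidefinite order, its spectral radius is at most $\kappa$. It is also self-adjoint on symmetric matrices. With $\Sigma=\operatorname{Cov}(e|\cF)$, this gives
\begin{equation}\label{stable}
\E(x^\top\Sigma x)^2=\ip{xx^\top}{\mathcal D(xx^\top)}\le\kappa|x|^4 .
\end{equation}

Apply Lemma~\ref{lem:cond}. If $\tau=0$, then $u$ is $\cF$-measurable. Otherwise let $\tilde e=e-\E[e|\cF]$, and let $M=\E v_1e^\top=\E v_1\tilde e^\top$ have rows $m_k$. By \eqref{stable} and $\|t/\tau\|_2=1$,
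\[
\E\big[\rho^{-1}|M\tilde e|^2\big]=\sum_k\E\big[(t/\tau)\,m_k^\top\Sigma m_k\big]\le\sqrt\kappa\,\|M\|_{\rF}^2 .
\]
Since $\|M\|_{\rF}^2=\E\ip{v_1}{M\tilde e}$, the Cauchy--Schwarz inequality yields $\|M\|_{\rF}^2\le\sqrt\kappa\,\E\rho|v_1|^2$. The left side of \eqref{key} is nonpositive by optimality. Therefore $v_1=0$ and
\[
u=\bar u+(t/\tau)\,\Xi v .
\]
Here $\bar u$ and $t$ are $\cF$-measurable, and $\Xi v$ is independent of $(\cF,\sigma)$. So a decision based on $u$ is a randomized decision based on $\cF$. This proves the first claim with $\Gamma_\epsilon$ in place of $\Gamma_*$. The law of $(\sigma,y_\Gamma)$ is continuous in total variation, so we may let $\epsilon\downarrow0$ through points of differentiability. The second claim follows from \eqref{conv} and the Arzel\`a--Ascoli theorem.
\end{proof}

The theorem concerns the embedding weighted by the eigenvalues. It makes no claim about rescaled eigenvectors whose eigenvalues tend to zero.

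\section{Comparisons}

We compare the methods of Table~\ref{tab} in the symmetric model. The groups have equal sizes and $\ip{e_k}{e_l}=\theta K1_{\{k=l\}}$. Then $S=\theta Z$, where $Z$ is the true projection, and $\theta=1$ is the Kesten--Stigum threshold. We measure accuracy by the overlap $\ov(X)=\ip XZ-1$. For a profile, let $\ov(u)=\|\E[u|\sigma]-\E u\|_2^2$. The signal term of $\Phi$ equals $\theta(1+\ov(u))$, so $\ov(X_n)\to\ov(u)$ in \eqref{conv}.

Since $\Phi$ is affine in $\theta$, the value $V(\theta)$ is convex. Theorem~\ref{thm:limit} therefore gives the exact accuracy
\[
\ov(X_n)\to V'(\theta)-1
\]
for all but countably many $\theta$.

\subsection{Semidefinite Programs}

\begin{theorem}\label{thm:threshold}
Let $K\ge2$, and let $X_n$ be as in Theorem~\ref{thm:limit}.
\begin{itemize}
\item[1)] If $\theta<1$, then $\ov(X_n)\to0$ for every program \eqref{prog}.
\item[2)] If $\theta>1$, the program is capped, and $g$ vanishes near $1$, then $\liminf\ov(X_n)>0$. This covers SDP-1, and convex RBPMA for every $\lambda$.
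\item[3)] There is $\theta_K>1$ such that SDP-2 has $\ov(X_n)\to0$ for all $\theta<\theta_K$.
\end{itemize}
\end{theorem}

\begin{proof}
1) Take an optimal profile, $y_0=0$ and $\cF=\cF_\infty$. If $f$ is independent of $\sigma$, then $\cA f=\theta\E f+\Xi f$. By induction $\cF$ is independent of $\sigma$. Hence $\E[v_1|\sigma]=\E[u|\sigma]-\E u$ and $\|\E v_1e^\top\|_{\rF}^2=\theta\ov(u)$.

Suppose $\ov(u)>0$. Then $\tau^2\ge\ov(u)>0$. The Cauchy--Schwarz inequality given $\sigma$ yields $\ov(u)\le(\E t/\tau)\,\E\rho|v_1|^2$. So \eqref{key} gives
\begin{equation}\label{sym}
0\ge\Phi_\Xi(\bar u,t)-V\ge(\tau/\E t-\theta)\ov(u).
\end{equation}
As $\tau\ge\E t$, this forces $\theta\ge1$.

2) In the capped case $u-\E u$ is almost surely orthogonal to $\E u$, so $\cT(u)\le\|u\|_2^2-1$. Thus every feasible profile has $\Phi\le\theta+2(K-1)+\theta\ov(u)$. It suffices to show $V>\theta+2(K-1)$.

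Let $x$ be a function of $\sigma$ with mean zero and variance one. Let $z$ be an independent standard Gaussian, and $\tilde z$ a bounded odd function of $z$ with variance one. Put
\[
w=\sqrt{1-\theta^{-2}}\,x+\theta^{-1}\tilde z,\qquad u=(1,\epsilon w,0,\dots),\qquad s^2=K-1-\epsilon^2w^2 .
\]
For small $\epsilon$, this profile is feasible and has zero penalty. Coupling the second coordinate of $u$ with $\epsilon z$ gives
\[
\Phi\ge\theta+2(K-1)+\epsilon^2\big(\theta-\theta^{-1}+2\theta^{-1}\E z\tilde z-2\big)-O(\epsilon^4).
\]
The coefficient of $\epsilon^2$ is positive when $\E z\tilde z$ is close to one.

3) Let $\theta=1+\eta$ with $\eta\ge0$, and suppose an optimal profile has $\ov(u)>0$. By \eqref{sym},
\begin{equation}\label{near}
\E t\ge\tau/\theta,\qquad\Phi_\Xi(\bar u,t)\ge V-\eta\tau^2 .
\end{equation}
The first bound gives $\E(t-\tau)^2\le2\eta\tau^2$, and so $\PP(t<\tau/2)\le8\eta$.

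We improve $(\bar u,t)$ by making the row sums uneven, which SDP-2 permits. Let $m=\E\bar u$ and $\xi=\Xi\bar u$. The Gaussian variable $\ip m\xi$ has variance at least one. So the event $B=\{\ip m\xi>13K,\ t\ge\tau/2\}$ has probability $q\ge q_K-8\eta$, where $q_K=\PP(N(0,1)>13K)$. With $\epsilon=\tau^2/(24K)$, put
\[
w=\bar u+\epsilon1_Bm,\qquad\tilde t^2=t^2-3K\epsilon1_B\ge0 .
\]
We have $\ip{\bar u}m\ge0$ almost surely and $|w|^2\le|\bar u|^2+3K\epsilon1_B$. Hence $(w/(1+\epsilon q),\tilde t)$ is feasible for SDP-2. Its signal term is at least $\theta$, which is that of $\bar u$.

Since $\|Q_w-Q_{\bar u}\|_*\le3K\epsilon q$, Lemma~\ref{lem:T} gives
\[
2\cT(w)\ge2\E\ip w\xi-3K\epsilon q\ge2\E\ip{\bar u}\xi+23K\epsilon q .
\]
Dividing $w$ by $1+\epsilon q$ costs at most $4K\epsilon q$, because $\cT$ is homogeneous of degree two and $\cT(w)\le K$. Also $\E t-\E\tilde t\le6K\epsilon q/\tau$ and $\tau-\|\tilde t\|_2\le3K\epsilon q/\tau$. So replacing $t$ by $\tilde t$ costs at most $18K\epsilon q$. The net gain is at least $K\epsilon q=\tau^2q/24$. By \eqref{near}, $q\le24\eta$, and hence $\eta\ge q_K/32$. We may take $\theta_K=1+q_K/32$; this constant is not optimized.
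\end{proof}

\subsection{Penalized Projection}

Finally, we return to the nonconvex problem \eqref{rbpma}. We use the Gaussian model with data $A+\omega_nJ/n$, where $\omega_n\to\infty$ plays the role of the common edge density. For $K=2$ and $\theta>1$, the spectral projection has limiting overlap $1-\theta^{-2}$. This is the case $\lambda=0$ of the proof below.

\begin{theorem}\label{thm:rbpma}
Let $\theta>1$ and $[\alpha,\beta]=[0,cK/n]$ with $c\ge1$. Let $X_n$ be a global minimizer of \eqref{rbpma} for these data.
\begin{itemize}
\item[1)] If $2\lambda\sqrt K<\theta+\theta^{-1}-2$, then w.h.p.\ $F(X_n)\to V$ and the conclusion \eqref{conv} holds, where $F$, $V$ and the optimal profiles are those of convex RBPMA.
\item[2)] If $K=2$, there are $\lambda_0,c_0>0$ such that $\ov(X_n)\ge1-\theta^{-2}+c_0\lambda$ w.h.p., for each $\lambda\in(0,\lambda_0)$.
\end{itemize}
\end{theorem}

\begin{proof}
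1) Problem \eqref{rbpma} maximizes $F(X)+\omega_n\one^\top X\one/n$ over $\mathcal P_K$. Let $X$ maximize this concave function over the convex hull $\{0\preceq X\preceq I,\ \tr X=K\}$. Then $X$ also maximizes its linearization at $X$. The gradient of the penalty has Frobenius norm at most $\lambda\|X\|_{\rF}\le\lambda\sqrt K$.

The $K$-th eigenvalue of $A$ tends to $\theta+\theta^{-1}$ \cite{CDF}, and adding $\omega_nJ/n$ cannot decrease it. The next eigenvalue of the data is at most $\|W\|_{\op}$, since $S+\omega_nJ/n$ has rank $K$. By Weyl's inequality, the full gradient has a gap after its $K$-th eigenvalue. Thus $X\in\mathcal P_K$, and the two problems have the same solutions.

Comparison with a maximizer of \eqref{prog} gives $F(X_n)-\omega_n(1-\one^\top X_n\one/n)\ge V-o(1)$. Since $F$ is bounded above, $\one^\top X_n\one/n\to1$ and $\liminf F(X_n)\ge V$. The upper bound argument of Theorem~\ref{thm:limit} now applies. Adding \eqref{head} and \eqref{tail} with $r=K$ also shows that $\Delta_K=0$. So every limiting profile has $Q_u=I_K$ and $s=0$.

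2) Code the label as $x=\pm1$. After an orthogonal change of coordinates, a limiting profile is
\[
u=(1,w),\qquad w=\gamma x+\sqrt{1-\gamma^2}\,\zeta,
\]
with $\gamma\in[0,1]$, $\E[\zeta|x]=0$ and $\|\zeta\|_2=1$. Every such $u$ is feasible and has overlap $\gamma^2$. Let $z$ be an optimal Gaussian coupling for $\zeta$, and put $\kappa=\E\zeta z\le1$. Then
\[
\Phi=\theta(1+\gamma^2)+2\kappa\sqrt{1-\gamma^2}-\lambda P_\zeta(\gamma),\qquad P_\zeta(\gamma)=\tfrac12\E g_{0,2c}(1+ww')\in[0,\tfrac12].
\]
At $\lambda=0$, the unique maximum is at $\kappa=1$ and $\gamma_0=\sqrt{1-\theta^{-2}}$. Hence, uniformly over optimal profiles of this form, $\gamma\to\gamma_0$ and $\|\zeta-z\|_2\to0$ as $\lambda\to0$. Because $g_{0,2c}'$ is Lipschitz, $P_\zeta'(\gamma)\to P_z'(\gamma_0)$. Stationarity in $\gamma$ gives
\[
\frac1{\sqrt{1-\gamma^2}}\ge\frac\kappa{\sqrt{1-\gamma^2}}=\theta-\frac{\lambda P_\zeta'(\gamma)}{2\gamma}.
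\]
It remains to prove $P_z'(\gamma_0)<0$.

For $\zeta=z$ the product $ww'$ is symmetric. So $P_z(\gamma)=\E\chi(w^2w'^2)$, where
\[
4\chi(y)=(\sqrt y-1)_+^2+(\sqrt y-2c+1)_+^2 .
\]
This function is convex and not affine. The logarithmic derivative in $\gamma$ of the density of $y=w^2$ has the form
\[
h(y)=c_1-c_2y+c_3\sqrt y\tanh(c_4\sqrt y),\qquad c_3,c_4>0 .
\]
It is strictly concave, because $\sqrt y\tanh\sqrt y=\sum_{k\ge0}2y/(y+(k+\frac12)^2\pi^2)$. It is orthogonal to $1$ and to $y$, because $\E w^2=1$ for all $\gamma$. Therefore $h$ has exactly two zeros and is positive only between them.

Fix $w'\ne0$, and subtract from $y\mapsto\chi(yw'^2)$ the affine function that agrees with it at these two zeros. The difference is nonpositive between the zeros, nonnegative elsewhere, and not identically zero. Hence $P_z'(\gamma)=2\E[h(w^2)\chi(w^2w'^2)]<0$.
\end{proof}

Theorems~\ref{thm:threshold} and~\ref{thm:rbpma} establish, in the stated ranges, two of the orderings observed in \cite{ZCS}: SDP-2 is worse than the spectral projection, and RBPMA is better. For large $\lambda$, Theorem~\ref{thm:limit} describes the convex relaxation of \eqref{rbpma}. We make no claim there about the rank-constrained minimizer.

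\end{document}
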